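# GAIN-BOUNDED DESIGN SUBJECT TO TWO-SIDED SINGULAR VALUE INEQUALITIES: EXPTIME-COMPLETENESS AND DOUBLY EXPONENTIAL ORDER AT A GIVEN TOLERANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on closed loop singular values make control system design nonconvex, even when the controller order is free. We determine the complexity of this problem when the Youla parameter has $n$ free entries of gain at most one. For constraints with Lipschitz constant one, on frequency bands of length at least $\varepsilon$, we compute the least attainable violation to within $\varepsilon$ in time $\exp((n/\varepsilon)^c)$. We also show that a Youla parameter of order $\exp\exp((n/\varepsilon)^c)$ comes within $\varepsilon$ of it. Neither bound can lose an exponential. With rectangular closed loop matrices allowed and data written in unary, approximate feasibility is EXPTIME-complete, and some instances force doubly exponential order.

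## 1. Introduction

Polak and Wardi [P.1] formulated multivariable design as optimization subject to upper and lower bounds on singular values over a frequency range. Their algorithm, like its successors [A.3], fixes the compensator structure and seeks a stationary point. When it fails, the designer cannot tell whether the starting point, the order or the specifications are at fault. This raises two questions. How hard is it to find out whether any controller meets the specifications? How large an order may be needed?

With upper bounds alone the problem is convex in the Youla parameter [B.2, P.2]. Lower bounds destroy convexity, and they survive neither truncation nor weak limits, as the functions $w^k$ on the unit circle show. The nonconvex theory of optimization over analytic functions gives global results for one scalar unknown with connected, simply connected sublevel sets, and optimality conditions in general [H.1, H.2]. The recent NP-hardness results [A.2, L.1] concern static feedback. We know of no published bound on either the time or the order required by the general two-sided problem.

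This paper answers both questions for a gain-bounded Youla parameter, Lipschitz data and a positive tolerance. Exponential time and doubly exponential order suffice (Theorem 4.1). For rectangular closed loop matrices the problem is EXPTIME-complete, and doubly exponential order is sometimes necessary (Theorem 5.1). Hence no polynomial time algorithm exists, whether or not P = NP. The algorithm does not search for a controller, which may be too large to write down in the time available. It works with short descriptions of crosscuts of analytic discs.

Several ingredients are borrowed. The substitution of $w^M$ into a family of discs comes from [P.3, B.3, F.1]. Attaching arcs to a disc, so as to join such families, is suggested by [J.1]. Those constructions are qualitative. We also use Krylov's idea of mollifying a dynamic programming inequality [K.1], and dynamic programming across short planar separators [B.1]. Lemma 5.1 uses Stallings folding [S.1], and is a succinct analogue of a P-completeness theorem in [A.4].

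## 2. The problem and its decomposition

Let $\mathbb D$ be the unit disc and $\mathbb T$ its boundary. Let $\mathcal A$ denote the vector valued functions that are holomorphic in $\mathbb D$ and continuous on its closure. We put $w=e^{2\pi iz}$, $z=x+iy$, and identify functions of $w$ with 1-periodic functions of $z$. Thus $\mathbb T$ has length one. Hyperbolic distance refers to $|dz|/y$. On $\mathbb C^n$, $|\cdot|$ is the largest modulus of a coordinate and $\|\cdot\|$ is the Euclidean norm. The letter $c$ denotes positive absolute constants, which may vary.

Consider a strictly proper plant in the delay variable $w$, or a strictly proper continuous time plant after a bilinear transformation. Under stabilizing feedback the closed loop matrices are

$$G_k(w,q)=T_{1k}(w)+T_{2k}(w)\,Q\,T_{3k}(w),\tag{2.1}$$

where $q\in\mathbb C^n$ lists the free entries of the Youla parameter $Q$ [B.2]. The circle is divided into closed arcs $\Omega_i$, called *bands*. On each band some of the inequalities $\ell_k(w)\le\sigma^j(G_k)\le u_k(w)$ are imposed on the singular values. Taking the maximum over those imposed on $\Omega_i$, we define

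$$\psi_i(w,q)\triangleq\max_{j,k}\{0,\ \sigma^j(G_k)^2-u_k^2,\ \ell_k^2-\sigma^j(G_k)^2\},\qquad \psi(q)\triangleq\max_i\max_{w\in\Omega_i}\psi_i(w,q(w)).$$

The design problem is to find

$$P:\quad\psi^*\triangleq\inf\{\psi(q)\mid q\in\mathcal A\text{ real rational},\ |q|\le1\}.\tag{2.2}$$

**Assumption 2.1:** The tolerance is $\varepsilon\le1/2$, and every band has length at least $\varepsilon$. The points $\pm1$ are band ends, and the data are symmetric under conjugation. Each $\psi_i$ has Lipschitz constant one in each argument on $\Omega_i\times\{|q|\le2\}$. Values of the $\psi_i$, and the band ends, are available to accuracy $\varepsilon^c$ at unit cost. □

Other Lipschitz constants are handled by scaling. Sections 3 and 4 use no further property of the $\psi_i$.

We decompose $P$ into subproblems of the following kind. Let $A$ be an integer exceeding a large absolute constant, and let $\Gamma\triangleq\mathbb Z[i]^n$. We are given bands of length at least $1/A$ and sets $K_i\subset\Gamma\cap\{|p|\le A\}$.

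$$P_K:\quad\text{is there an }F\in\mathcal A\text{ with }|F|\le A/2\text{ and }\operatorname{dist}(F,K_i)\le1\text{ on each }\Omega_i\,?\tag{2.3}$$

We write "poly" for a quantity bounded by $(nA)^c$. For a bounded, measurable, periodic $\varphi$ that vanishes for large $y$, let

$$[\varphi]\triangleq\sup\min(y,1)|\varphi|+\sup_{|I|\le1}\frac1{|I|}\iint_{I\times(0,|I|)}|\varphi|+\iint_{0<x<1}|\varphi|.$$

The following tools are proved in Appendix A.

**Proposition 2.1:**

a) The equation $\partial b/\partial\bar z=\varphi$ has a solution, continuous on the closed disc, with $|b|\le c[\varphi]$.

b) Let $r_0<r\le1/2$, and let the points $\zeta_j\in\mathbb T$ be more than $2r$ apart. Let $\lambda_j(w)$ be $0$ for $|w-\zeta_j|\le r_0$, $1$ for $|w-\zeta_j|\ge r$, and linear in $\log|w-\zeta_j|$ in between. If the paths $\mathsf P_j$, defined on $[0,1]$, are $\Lambda$-Lipschitz, then $\sum_j\mathsf P_j(\lambda_j(w))$ is within $c\Lambda/\log(r/r_0)$ of a member of $\mathcal A$ on the closed disc.

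c) Suppose that two divisions of $\mathbb T$ into arcs of length at least $1/(2A)$ have corresponding ends within $3A^{-4}$. Then a 2-Lipschitz homeomorphism $\theta$ carries the first to the second in such a way that, for every $F\in\mathcal A$ with $|F|\le2A$, $F\circ\theta$ is within $1$ of a member of $\mathcal A$ on $\mathbb T$. □

## 3. An algorithm for solving $P_K$

The parameters are chosen in the following order, each sufficiently large in terms of the earlier ones:

- absolute integer constants $c_0,\mu_1,\mu$, all small compared with $A$;
- integers $R,L$ of size poly;
- an integer $1/\eta$ of size $\exp(\text{poly})$.

Let $g_0$ be the least integer with $2^{-g_0}\le A^{-6}$.

**Bridges.** A *ball* is a pair $P=(p,s)\in\mathbb C^n\times\mathbb C$, with centre $p$ and radius $|s|$. We write $(p',s')\prec(p,s)$ when $|p'-p|+|s'|\le|s|$.

A *trail* is a sequence $\tau=(p_0,\dots,p_l)$ in $\Gamma$ with $l\le R$, $|p_j|\le2A$ and $|p_{j+1}-p_j|\le3$. Its *tip* is $e(\tau)\triangleq p_l$. Let $Z_0$ be the number of trails.

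A *bridge* $(\tau,P,\tau')$ consists of two trails and a ball $P=(p,s)$ with $p\in\eta\Gamma$, $|p|\le3A$ and $s\in\eta\mathbb Z\cap[1,\mu]$. It stands for the polygonal path with vertices

$$(p_0,1),\dots,(e(\tau),1),\ P,\ (e(\tau'),1),\dots,(p_0',1).\tag{3.1}$$

There are $\exp(\text{poly})$ bridges. The algorithm keeps a list $\mathcal L_i$ of them for each band. Informally, a listed bridge is contained, along a crosscut of $\mathbb D$, in a holomorphic family of balls that stays near $K_i$ on $\mathbb T$. Suppressing $i$, we define

$$\rho_\tau(p)\triangleq\max\{s'-|p-p'|\mid(\tau,(p',s'),\tau)\in\mathcal L_i\},\qquad m_\tau(p,v)\triangleq\exp\int_0^{2\pi}\log\rho_\tau(p+ve^{i\theta})\frac{d\theta}{2\pi}.$$

The function $\rho_\tau$ is 1-Lipschitz whenever it is defined. We say that $\tau$ is *linked* to $\tau'$ if their tips are within $5$ and $(\tau,(e(\tau),100),\tau')\in\mathcal L_i$. It is *strongly linked* if the same holds with $\mu_1$ in place of $100$.

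**Scaffolds.** A dyadic arc $I\subset\mathbb R/\mathbb Z$ has the *box* $B_I\triangleq I\times[|I|/2,|I|]$. The whole circle, called the root, has the box $\{y\ge1/2\}$. Let $B_I^*$ be the $|I|/10$-neighbourhood of $B_I$. Two such neighbourhoods meet only if the boxes touch.

Consider a finite tree of dyadic arcs that contains all generations up to $g_0$. Each node has two children or none, and adjacent leaves differ by at most one generation. The *floor* is the polygonal graph of height $\min(|I|,|I'|)$ at the common end of adjacent leaves $I,I'$. Over a leaf $I$ it is a segment in $B_I$, on which we place $20A+1$ equally spaced *posts*. Consecutive posts are within hyperbolic distance $1/(8A)$.

A *scaffold* is such a tree with the following data.

- **(S1)** Each node has an integer weight $k_I\in[1,L^2]$. If $I$ has children $I_0,I_1$, then $k_I\ge1+(k_{I_0}+k_{I_1})/2$.
- **(S2)** Each node has a polynomial $F_I$ of degree at most $L$ in $(z-z_I)/|I|$, where $z_I$ is the centre of $B_I$. For the root the variable is $w$. The coefficients lie in $2^{-L}\Gamma$ and have norm at most $2^{L+1}A$. We require $|F_I|\le3A$ on $B_I^*$ and $|F_I-F_{I'}|\le L^{-3}$ on $B_I^*\cap B_{I'}^*$.
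- **(S3)** Each arc of generation $g_0$ is assigned a band, which its descendants inherit. Each post $z$ has a trail $\tau$, with $|F_I(z)-e(\tau)|\le c_0$ for every leaf $I$ to which it belongs. The trail of a post is strongly linked to that of the next, in the band of the leaf between them.

The *sites* of a nonroot node $I$ are its posts, together with the points of $B_I$ on or above the floor whose coordinates are multiples of $|I|/(20A)$. A *thread* for $\tau=(p_0,\dots,p_l)$ is a sequence of distinct triples $(I,z,j)$, with $z$ a site of $I$ and $|F_I(z)-p_j|\le c_0$, such that:

- in the first triple $z$ is a post with trail $(p_0,\dots,p_j)$, and in the last $j=l$;
- at each step $I$ stays fixed or passes to its parent, $z$ moves a hyperbolic distance at most $1/A$, and $j$ increases by $0$ or $1$.

A scaffold *carries* $(\tau,\tau')$ if it has threads for $\tau$ and $\tau'$ that end within hyperbolic distance $2/A$ of each other.

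Inequalities involving the $F_I$ need not be decided exactly. We fix tests that fail when the inequality is false and succeed when it holds with half its right-hand side, and we require these tests to succeed.

**Proposition 3.1:** Given the lists and an assignment of bands, one can decide in time $\exp(\text{poly})$ whether a scaffold exists, and whether one carrying a given pair exists. In either case, if there is one, there is one of depth $\exp(\text{poly})$. □

The proof is in Appendix B.

**Algorithm 3.1**

*Data:* $n$, $A$, the bands and the sets $K_i$. Steps 0–3 are performed for every $i$.

*Step 0:* Round the band ends to multiples of $2^{-g_0}$. Let $\mathcal L_i$ consist of the bridges whose vertices are all $\prec(p,\mu)$ for a single $p\in K_i$.

*Step 1:* For each $(\tau,P,\tau')\in\mathcal L_i$, add all bridges $(\tau,P',\tau')$, $(\tau',P',\tau)$ and $(\tau,P',\tau)$ with $P'\prec P$.

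*Step 2:* For each $\tau$ linked to $\tau'$, and all $p,v\in\eta\Gamma$ with $|p-e(\tau)|\le11$ and $|v|\le2$, compute $\hat s$ within $\eta$ of $m_\tau(p,v)$. Add the bridges $(\tau,(p,s),\tau')$ with $s\le\hat s-\sqrt\eta$.

*Step 3:* Add $(\tau,(e(\tau),100),\tau')$ whenever some scaffold, with band $i$ assigned throughout, carries $(\tau,\tau')$.

*Step 4:* If any list has grown, go to Step 1.

*Step 5:* Accept if there is a scaffold in which each arc of generation $g_0$ is assigned the rounded band containing it. Otherwise reject. □

**Proposition 3.2:** If Algorithm 3.1 accepts, there is a polynomial $g$ of degree $\exp\exp(\text{poly})$ with $\operatorname{dist}(g,K_i)\le\mu+4$ on each $\Omega_i$. □

This is proved in Appendix C. We now turn to the converse.

Suppose that $P_K$ has a solution, and consider the final lists. By Proposition 2.1c) there is an $F\in\mathcal A$ with $|F|\le A$ and $\operatorname{dist}(F,K_i)\le2$ on the rounded bands. The Schwarz lemma gives $|F'(z)|\le A/(2y)$.

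Let $\tau$ be linked to $\tau'$, and let $|p-e(\tau)|\le10$ and $|v|\le1$. Rounding $p$ and $v$ in Step 2 shows that

$$(\tau,P,\tau')\in\mathcal L_i\quad\text{for some }P\succ(p,\ m_\tau(p,v)-2\sqrt\eta).\tag{3.2}$$

Since $m_\tau(p,v)\ge89$, Step 1 then gives

$$\log\rho_{\tau'}(p)\ge\int_0^{2\pi}\log\rho_\tau(p+ve^{i\theta})\frac{d\theta}{2\pi}-\sqrt\eta.\tag{3.3}$$

For real $x$, put $y_0=0$. Let $y_{j+1}$ be the first height above $y_j$ at which $F(x+iy)$ is at distance $1$ from $F(x+iy_j)$. Round $F(x+iy_j)$ to $p_j\in\Gamma$. For $z=x+iy$, let $\tau(z)$ list the $p_j$ with $y_j\le y$. Its tip is within $2$ of $F(z)$. We call $z$ *short* if $\tau(z)$ has at most $R$ steps. We define $\tilde\tau(z)$ in the same way from $A^3F$.

We use Garnett's quantitative Fatou theorem [G.1, Ch. VIII, §6]. If $u$ is harmonic in the upper half plane and $|u|\le1$, then the largest number of disjoint subintervals of $(0,|I|)$ across which $y\mapsto u(x+iy)$ changes by $\delta$ has mean at most $c\delta^{-c}$ over $x\in I$. Applying this to each real coordinate, we choose $R$ so that, for every interval $I$,

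$$\tau(x+i|I|)\text{ and }\tilde\tau(x+i|I|)\text{ have at most }R\text{ steps, except on a fraction }1/(10A)\text{ of }I.\tag{3.4}$$

Hence every $z$ has a short point $\hat z$ of the same height within hyperbolic distance $1/(4A)$. We take $\hat z=z$ when $z$ is short.

Fix an arc $J$ of generation $g_0$ and use the list of its band. Two short points are *neighbours* if their hyperbolic distance is at most $1/A$. Their tips are then within $5$. A short point $z$ over $J$ is *bad* if $\tau(z)$ fails to be linked to $\tau(z')$ for some neighbour $z'$, possibly $z$ itself. It is *strong* if $\tau(z)$ is strongly linked to the trails of all its neighbours.

Choose $y_*\in(0,2^{-g_0}]$ so that $F$ oscillates by less than $1$ on sets of diameter $100y_*$. By Step 0, every point $z$ over $J$ of height at most $20y_*$ is short, strong and not bad, and satisfies $\rho_{\tau(z)}(e(\tau(z)))\ge\mu-4$.

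**Lemma 3.1:** Let $z_0=x_0+iy_0$ be short. If the half disc $|z-x_0|<4y_0$ lies over $J$ and contains no bad point, then $z_0$ is strong.

**Proof:** Rescale so that $z_0=i$, and let $D\triangleq(-2,2)\times(0,2)$. The harmonic function

$$h\triangleq\log(\mu/2)\,[(1-y/2)^2-x^2/4]$$

is at most $\log(\mu/2)$ on the base of $D$, and at most $0$ on the other sides.

For $z\in D$, the trail $\tau=\tau(\hat z)$ is linked to itself, so $\rho_\tau(p)\ge100-|p-e(\tau)|$. Let $f_\tau$ be the convolution of $\log\rho_\tau$ with a product of fixed smooth probability densities, supported in $|p|\le1$. On $|p-e(\tau)|\le9$ it inherits the inequality (3.3) with $\tau'=\tau$. Taylor's formula with $\|v\|=\eta^{1/6}$ bounds its complex Hessian above by $\text{poly}\cdot\eta^{1/6}$ on $|p-e(\tau)|\le8$. Put $\lambda\triangleq1/(nA^2)$. We choose $\eta$ so that this bound and $Z_0\sqrt\eta$ are both at most $\lambda/10$.

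Define the bounded function

$$\Psi(z)\triangleq f_{\tau(\hat z)}(F(z))-\lambda\|F(z)\|^2-h(z),$$

and pick $z_1\in D$ with $\Psi(z_1)\le\inf\Psi+\lambda/10$. Let $\tau_1=\tau(\hat z_1)$, and let $V$ be the component of $\{z\in D\mid|F(z)-F(z_1)|<1\}$ containing $z_1$.

For $z\in V$, a path in $V$ yields a chain of mutually linked trails from $\tau_1$ to $\tau(\hat z)$, with tips within $4$ of $F(z_1)$. After repetitions are deleted, the chain has at most $Z_0$ terms. By (3.3) with $v=0$,

$$|f_{\tau(\hat z)}(F(z))-f_{\tau_1}(F(z))|\le\lambda/10\quad\text{on }V.\tag{3.5}$$

The function

$$f_{\tau_1}(F)-\lambda\|F\|^2-h+\tfrac\lambda2\|F-F(z_1)\|^2$$

is superharmonic on $V$ and continuous on its closure. It is therefore at most $\Psi(z_1)$ at some $z_2\in\partial V$. If $|F(z_2)-F(z_1)|=1$, then (3.5) gives $\Psi<\inf\Psi$ at points of $V$ near $z_2$, which is impossible. Hence $z_2\in\partial D$.

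At every point of $\partial D$ we have $\liminf\Psi\ge-1$. On the base this follows from the choice of $y_*$, and elsewhere from $f_\tau\ge0\ge h$. Using (3.5) again, we get $\inf\Psi\ge-2$. Evaluating at $z_0$ gives

$$\rho_{\tau(z_0)}(e(\tau(z_0)))\ge e^{-2}(\mu/2)^{1/4}-3\ge\mu_1+1,$$

by the choice of $\mu$. Now apply (3.2) with $v=0$, and Step 1. □

Let $E_J$ consist of the bad points over $J$ and the two vertical half lines $y\ge y_*$ over the ends of $J$. Define

$$\gamma(x)\triangleq\operatorname{dist}(x,E_J)/100,\qquad x\in J.$$

This equals $y_*/100$ at the ends of $J$. So $\gamma$ is a positive, $\frac1{100}$-Lipschitz function on the whole circle, and $\gamma\le2^{-g_0}$. Moreover,

$$\text{every short point }x+iy\text{ over }J\text{ with }y\le2\gamma(x)\text{ is strong.}\tag{3.6}$$

Indeed, either $y\le20y_*$, or $x$ is at least $49y$ from the ends of $J$ and Lemma 3.1 applies.

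For a positive function $\gamma_0$, let

$$a(I,\gamma_0)\triangleq\frac1{|I|}\int_I\log_2^+\frac{|I|}{\gamma_0(x)}\,dx.$$

**Lemma 3.2:** Let $\gamma_0\le2^{-g_0}$ be positive, periodic and $\frac1{100}$-Lipschitz, with $a(I,\gamma_0)\le20L$ for all dyadic $I$. Let $F_0$ be periodic, holomorphic and bounded by $A+c_0$ on $\{y>\gamma_0(x)/100\}$. Then there is a tree with data (S1) and (S2) whose floor lies between $\gamma_0/6$ and $\gamma_0$, and for which $|F_I-F_0|\le1$ on each $B_I$.

**Proof:** Take as leaves the maximal dyadic arcs with $|I|\le\min_I\gamma_0$. On a leaf, $|I|\le\gamma_0<3|I|$. This gives the conditions on adjacent leaves and on the floor.

The sum $W_I$ of $|I'|/|I|$ over the nodes $I'\subset I$ is at most $a(I,\gamma_0)+3$. The weights $k_I=\lceil2W_I\rceil$ satisfy (S1).

For a nonroot node, $F_0$ is holomorphic within $0.7|I|$ of $z_I$, while $B_I^*$ lies within $0.66|I|$ of $z_I$. Its rounded Taylor polynomial is therefore within $L^{-3}/4$ of $F_0$ on $B_I^*$. At the root use the Taylor series in $w$. □

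The central step is a bound on $\gamma$ that does not depend on $F$.

**Lemma 3.3:** $a(I,\gamma)\le L$ for every dyadic $I\subset J$.

**Proof:** This holds for sufficiently small $I$. Suppose that it holds for all proper dyadic subarcs of $I$. Then $a(I,\gamma)\le L+1$. Put $h\triangleq2^{-10(L+1)}|I|$.

a) *Two matching vertical lines.* Discard the $x\in I$ at which $\gamma<h$, those exceptional in (3.4), and those within $|I|/20$ of an end of $I$. This removes at most $3/10$ of $I$.

Divide $I$ into $10A$ equal parts. Classify each remaining $x$ by the part containing it, and by $\tau(x+iy)$ and $\tilde\tau(x+iy)$ at all the heights

$$y=(h/200)\,e^{j/A^4}\le|I|,\qquad j=0,1,\dots.\tag{3.7}$$

There are at most $cA^4L$ such heights. Each of the two sequences is determined by its last term and by the positions of at most $R$ steps. So the number $Z$ of classes satisfies

$$\log Z\le cnR\log(AL).\tag{3.8}$$

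Put $d\triangleq|I|/(20Z)$. By (3.8) we can choose $L$, independently of $F$ and $I$, so that $\log_2Z+g_0+14\le L/2$. In particular $h\le2^{-g_0}d$.

Discard also the points within $d$ of the infimum or supremum of their class. At least half of $I$ remains. Every remaining $x$ has members $x_1\le x-d$ and $x_2\ge x+d$ in its class. We shall show that no bad point lies within $d/2$ of $x$.

b) *Closing the strip.* Rescale so that $x_1=0$ and $x_2=1$. Then $|I|\ge10A$. Let $\Delta(y)\triangleq F(iy)-F(1+iy)$. Since the $\tilde\tau$ agree, $|\Delta|\le5A^{-3}$ for $h/200\le y\le|I|$. Also $|\Delta''|\le cA/y^2$. Taylor's formula on $[y,y+yA^{-2}]$ gives $|\Delta'|\le c/(Ay)$ for $h/200\le y\le A+1$.

Extend $\gamma_0\triangleq\min(\gamma,h)$ periodically from $[0,1]$. It equals $h$ at both ends. For $0\le x\le1$ and $\gamma_0(x)/100<y\le A+1$, put

$$u\triangleq F+\chi\Delta,\qquad\chi\triangleq\max\Big\{0,\ 1-\frac{1-x}{\min(y,1)}\Big\}.$$

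In this region $\chi>0$ implies $y>h/200$. The function $u$ has the same values at $x=0$ and $x=1$. The derivative $\bar\partial u$ is supported where $\chi>0$, and is bounded there by $c/(A\min(y,1))$.

For $A\le y\le A+1$, $u$ is within $c$ of $F(iA)$. Interpolate linearly to that constant on this layer, and use the constant above it. Then $\bar\partial u$, extended by zero below the region, satisfies $[\bar\partial u]\le c$. Proposition 2.1a) yields a periodic holomorphic $F_0$ on $\{y>\gamma_0/100\}$ with $|F_0-u|\le c$. Hence $|F_0|\le A+c$, and $|F_0-F|\le c$ in the strip for $y\le1$. We fix $c_0\ge2(c+10)$ with this constant.

Any interval $I'\subset[0,1]$ is covered by two proper dyadic subarcs of $I$ with lengths in $[|I'|,2|I'|)$. Therefore $a(I',\gamma_0)\le4L+10(L+1)$, and Lemma 3.2 applies.

c) *The scaffold.* Give the post on the line $x=0$ the trail at a nearest height in (3.7). This trail is the same on both sides of the strip. Give every other post $z$ the trail $\tau(\hat z)$. The short points used for consecutive posts are neighbours over $J$, so (3.6) gives (S3).

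Suppose that a bad point $z$ lies within $d/2$ of $x$, and let $z'$ be a neighbour to which it is not linked. Both points lie inside the strip and below height $1/2$. Both lie above the floor, because $\gamma(\operatorname{Re}z)\le\operatorname{Im}z/100$.

The vertical lines from $z$ and $z'$ meet the floor at short points, whose trails are initial parts of $\tau(z)$ and $\tau(z')$. Each of these two points lies between two consecutive posts. Reassign their trails to two distinct such posts. The argument for (S3) is unchanged.

Now sample the vertical segments finely, round to sites and delete loops. This produces threads for $\tau(z)$ and $\tau(z')$. By Step 3, $\tau(z)$ is linked to $\tau(z')$, a contradiction.

d) *Conclusion.* We have shown that $\gamma\ge d/200$ on at least half of $I$. Put $j\triangleq\lceil\log_2Z\rceil+13$. At least half of the dyadic subarcs $I'$ of length $2^{-j}|I|$ have $\gamma\ge|I'|$ throughout, and hence $a(I',\gamma)=0$. The others have $a(I',\gamma)\le L$. Therefore $a(I,\gamma)\le j+L/2\le L$. □

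**Theorem 3.1:** Algorithm 3.1 stops in time $\exp(\text{poly})$. It accepts if $P_K$ has a solution. If it accepts, some polynomial of degree $\exp\exp(\text{poly})$ is within $\mu+4$ of $K_i$ on each $\Omega_i$.

**Proof:** The time bound follows from Proposition 3.1 and the number of bridges. The last assertion is Proposition 3.2.

If $P_K$ has a solution, Lemma 3.3 gives $a(I,\gamma)\le L+g_0$ for all dyadic $I$. Apply Lemma 3.2 to $\gamma$ and $F$, and give each post $z$ the trail $\tau(\hat z)$. If $z$ lies over $J$, so does $\hat z$: either $y\le20y_*$ and $\hat z=z$, or $\operatorname{Re}z$ is at least $49y$ from the ends of $J$. Thus (3.6) gives (S3) in the correct bands, and Step 5 accepts. □

## 4. A master algorithm

To obtain real coefficients we work on the upper half disc. Let $\kappa$ be a fixed rational conformal map of it onto $\mathbb D$. This map is Lipschitz, and its inverse is Hölder with exponent $1/2$.

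**Algorithm 4.1**

*Parameters:* $\delta=\varepsilon/c$ and $A=\lceil c/\delta^2\rceil$, with $c$ large, and $a=A/2$.

*Step 0:* Subdivide the bands in the upper semicircle into arcs $\Omega_i$ with lengths in $[\delta,2\delta]$, and pick $w_i\in\Omega_i$. As bands for $P_K$ take the $\kappa(\Omega_i)$ and $\kappa([-1,1])$.

*Step 1:* For each $t\in\delta\mathbb Z$ within $2$ of $\max_i\psi_i(w_i,0)$, run Algorithm 3.1 with the following sets. For $\kappa(\Omega_i)$, use the $p\in\Gamma$ with $|p|\le a+1$ for which $\psi_i(w_i,p/a)$, computed to accuracy $\delta$, is at most $t$. For $\kappa([-1,1])$, use the real $p\in\Gamma$ with $|p|\le a+1$.

*Step 2:* Return the least accepted $t$. □

**Theorem 4.1:** Under Assumption 2.1, Algorithm 4.1 finds $\psi^*$ to within $\varepsilon$ in time $\exp((n/\varepsilon)^c)$. Moreover, there is a real polynomial $q$ of degree at most $\exp\exp((n/\varepsilon)^c)$ with $|q|\le1$ and $\psi(q)\le\psi^*+\varepsilon$.

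**Proof:** If $t\ge\psi^*+5\delta$, then $a\,q\circ\kappa^{-1}$ solves $P_K$ for a nearly optimal $q$, and $t$ is accepted. The Lipschitz condition puts the first such $t$ in the range tested.

Conversely, let $t$ be accepted, and let $g$ be the polynomial in Theorem 3.1. Let $N\ge2$ bound its degree. The function $h\triangleq g\circ\kappa/a$ is $cN$-Lipschitz, by Bernstein's inequality. It satisfies $|h|\le1+\delta$, $|\operatorname{Im}h|\le\delta$ on $[-1,1]$, and $\psi_i(w,h(w))\le t+c\delta$ on $\Omega_i$.

Define $u=h$ on the upper semicircle and $u(\bar w)=\overline{u(w)}$ on the lower one. For every scalar polynomial $k$, Cauchy's theorem and the Fejér–Riesz inequality give

$$\Big|\oint_{\mathbb T}uk\,dw\Big|\le2\delta\int_{-1}^1|k|\,dx\le\delta\int_0^{2\pi}|k(e^{i\theta})|\,d\theta.$$

By duality, $u$ is within $\delta$ of an $H^\infty$ function. Averaging that function with its reflection makes its coefficients real.

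Apart from two jumps of size at most $2\delta$, $u$ is $cN$-Lipschitz. So the Fejér mean of degree $(N/\delta)^c$ of this $H^\infty$ function is within $c\delta$ of $u$ everywhere. Dividing it by $1+c\delta$ gives a real polynomial $q$ with $|q|\le1$ and $\psi(q)\le t+c\delta$. □

## 5. Lower bounds

Call an instance of $P$ *elementary* if:

- $Q$ is a column, and the upper semicircle is divided at $e^{i\pi/4}$ and $e^{3i\pi/4}$;
- every $G_k$ is an integer matrix times the column $(1,w,q,wq)$;
- the $\ell_k^2$ and $u_k^2$ are integers, and all integers, including $1/\varepsilon$, are written in unary.

Such instances come from plants with no path from control to measurement, so the controller is $Q$ itself.

**Theorem 5.1:**

a) For elementary instances, distinguishing $\psi^*=0$ from $\psi^*\ge\varepsilon$ is EXPTIME-complete.

b) For every $m\ge2$ there is an elementary instance of size at most $m^c$, with $\psi^*=0$, in which every real rational $q\in\mathcal A$ with $\psi(q)\le\varepsilon$ has McMillan degree at least $2^{2^m-1}$. □

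We need two preliminary results. A *succinct graph* is a directed graph whose edges are labelled by letters. Its vertices, edges and letters are named by bit strings, and circuits recognize the edges and compute their ends and labels. A walk may traverse an edge backwards, reading the inverse letter. It is *null* if its label is trivial in the free group.

Being joined by a null walk is an equivalence relation $\sim$. Two edges with the same letter have equivalent heads if and only if they have equivalent tails.

**Lemma 5.1:** Deciding $\sim$ for two vertices of a succinct graph is EXPTIME-hard. There are also succinct graphs of description size $m^c$ with two equivalent vertices between which every null walk has length at least $2^{2^m-1}$.

**Proof:** Acceptance by an exponential time machine reduces to derivability in a succinct system of axioms and rules $f_1\wedge f_2\Rightarrow f_3$. The facts state the contents of a tape cell, or of two adjacent cells, at a given time.

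Create vertices $L_f,R_f$ for each fact. For an axiom $f$, join both to a new vertex by edges bearing one new letter. For each rule, create a directed cycle $\mathbb Z/36$ bearing one new letter. Put $(k_1,k_2,k_3)=(9,4,6)$. For $j=1,2,3$, add edges $0\to L_{f_j}$ and $k_j\to R_{f_j}$ bearing a further new letter.

If $L_f\sim R_f$ for both premises, then $0\sim9$ and $0\sim4$. The relation on the cycle is translation invariant, so $0\sim6$, and hence $L_{f_3}\sim R_{f_3}$. Thus $L_f\sim R_f$ for every derivable $f$.

Conversely, identify $L_f$ with $R_f$ for the derivable $f$. Reduce each cycle modulo the subgroup generated by the $k_j$ with $f_j$ derivable. This subgroup contains none of the other $k_j$, because

$$6\notin\langle9\rangle\cup\langle4\rangle,\qquad4\notin\langle9,6\rangle,\qquad9\notin\langle4,6\rangle.$$

In the quotient every letter therefore acts as a partial injection, so null walks are closed. Hence $L_f\sim R_f$ only for derivable $f$.

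For the second assertion put $N=2^m$ and identify $L_N=R_N$. For $0\le k<N$, take edges $L_k\to L_{k+1}$ and $M_k\to R_{k+1}$ with letter $a_k$. Take also edges $M_k\to L_{k+1}$ and $R_k\to R_{k+1}$ with letter $b_k$. Downward induction gives $L_k\sim M_k\sim R_k$.

On a null walk from $L_0$ to $R_0$, let $\alpha_k$ be the net number of traversals of $L_k\to L_{k+1}$. Then $M_k\to R_{k+1}$ has net count $-\alpha_k$, so $M_k\to L_{k+1}$ has net count $\alpha_k$. Conservation at $L_{k+1}$ gives $\alpha_{k+1}=2\alpha_k$. Since $\alpha_0=1$, we get $\alpha_{N-1}=2^{N-1}$. □

**Lemma 5.2:** From a succinct graph and two vertices one can construct in polynomial time an elementary instance with the following properties. If a null walk joins the vertices, then $\psi^*=0$. If a real rational $q\in\mathcal A$ has $\psi(q)\le\varepsilon$, then there is such a walk of length at most the McMillan degree of $q$.

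**Proof:** a) *Five colours.* Regard the colours $0,\dots,4$ as generators of a free product of five groups of order two. Encode the letters by distinct reduced words $\beta$ of equal polynomial length in $2,3,4$. Replace each edge by an undirected path spelling $\beta\,0\,1\,\beta^{-1}$. These elements generate a free group freely. So null walks correspond to walks whose colour word vanishes on cancelling equal adjacent colours.

Adjacency in colour $j$ is expressed by a 3-CNF formula $\Phi_j$ in two vertex registers $\mathbf x,\mathbf y$ and existentially quantified auxiliary bits.

b) *The equations.* We first use nonnegative variables.

- There are switch variables $t=(t_X,t_Y,t_0,\dots,t_4)$ with sum $1$, with $t_Xt_Y=0$, and with $t_jt_k=0$ for distinct colours. Thus $t$ lies on a graph $\Theta\subset\mathbb R^7$ made of two vertices $X,Y$ joined by five arms.
- Each bit is a triple $(r^0,r^*,r^1)$ with sum $1$ and $r^0r^1=0$. It is Boolean when $r^*=0$.
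- Every bit satisfies $r^*t_j=0$ for all colours $j$. Bits of $\mathbf x$ also satisfy $r^*t_X=0$, and bits of $\mathbf y$ satisfy $r^*t_Y=0$.
- For each clause of $\Phi_j$, the variables $r^0$ or $r^1$ representing its literals have sum $t_j+s$, where $s,s'$ are new variables with $s+s'=3$.

Represent each of these variables as $|v_k|^2$. Adjoin complex variables $\xi\in\mathbb C^7$ with $\xi=t$, and a variable $v_0$ with $|v_0|^2+\|\xi\|^2=2$. Let $v=2q$ list all the complex variables. The equations fix $\|v\|^2$ at an integer $\sigma$.

Impose all these equations on the middle band. On the two end bands impose $\|\xi-X\|^2=0$, and fix $\mathbf x$ at the initial and the final vertex respectively. Impose $\|v\|^2=\sigma$ everywhere.

Each condition can be written as $\tilde v^*M\tilde v=0$, with $\tilde v=(1,w,v,wv)$ and $M$ a symmetric integer matrix. Indeed, $|\operatorname{Im}w|>0.7$ on the middle band. There $v_j\bar v_k=0$ is equivalent to $\operatorname{Re}(v_j\bar v_k)=\operatorname{Re}(wv_j\bar v_k)=0$, and $\operatorname{Im}\xi=0$ is equivalent to $\operatorname{Re}(w\xi)=\operatorname{Re}(\bar w\xi)$.

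For a polynomially large integer $\Lambda$, the matrix $M+\Lambda I$ is diagonally dominant. It therefore equals $B^TB$ for an integer matrix $B$ of polynomial size. We require the squared singular value of the column $\tilde v$ to equal $2+2\sigma$, and that of each column $B\tilde v$ to equal $\Lambda(2+2\sigma)$. A violation $\varepsilon$ then leaves every equation satisfied to within $(1+\Lambda)\varepsilon$.

c) *From a walk to a design.* At $t=X$, write the next vertex in $\mathbf y$ and set the auxiliary bits. Move $t$ to $Y$ along the arm of the appropriate colour, and continue with the registers exchanged.

For a null walk, the path of $t$ arises from the constant path by repeatedly inserting an excursion along an arm and back. Use Proposition 2.1b) to insert each excursion in a pause within the middle band, together with its mirror image. The resulting parametrization is arbitrarily close to some $\xi\in\mathcal A$ with real coefficients.

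Change the bits during the pauses. Take for each $v_k$, including $v_0$, the real outer function whose squared modulus is the prescribed Lipschitz function plus a small positive constant. After approximation by real polynomials we have $|q|\le1$ and an arbitrarily small violation. So $\psi^*=0$.

d) *From a design to a walk.* Take $(1+\Lambda)\varepsilon$ below a small absolute constant. Then $\xi(\mathbb T)$ lies within a small Euclidean distance $\delta$ of $\Theta$. Also $\xi$ is within $\delta$ of $t$ on the middle band and of $X$ on the end bands.

If a real point $p$ is farther than $2\delta$ from $\Theta$, then

$$\operatorname{Re}\sum_j(\xi_j-p_j)^2=\|\operatorname{Re}\xi-p\|^2-\|\operatorname{Im}\xi\|^2$$

is positive on $\mathbb T$, and hence in $\mathbb D$. So $\operatorname{Re}\xi$ maps the closed disc into the $2\delta$-neighbourhood of $\Theta$, which retracts onto $\Theta$.

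Since $\|\operatorname{Im}\xi\|\le\delta$, $\xi$ is within $c\delta$ of a constant in $L^2$. By the conditions on the end bands, this constant may be taken to be $X$. Poisson kernels of real points are uniformly bounded on the middle band and its mirror image. Therefore $\|\xi-X\|\le c\delta$ on $[-1,1]$. It follows that the retracted path of $t$ over the upper middle band is null-homotopic in $\Theta$, once its ends are joined near $X$.

Split this path into successive passages between the $1/10$-neighbourhoods of $X$ and $Y$. The rounded register $\mathbf x$ is Boolean and constant while $t$ is outside the neighbourhood of $Y$. The same holds for $\mathbf y$ outside the neighbourhood of $X$. At the middle of arm $j$, the rounded bits satisfy $\Phi_j$. The passages therefore spell a null walk between the given vertices.

In each passage $t_X=|v_X|^2$ takes the value $1/2$, and it does so again in the mirror image. For $v_X$ of degree $N$ this can occur at most $2N$ times. □

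**Proof of Theorem 5.1:** The Lipschitz constants of an elementary instance are polynomial in its size, and its $\psi_i$ can be evaluated in polynomial time. Theorem 4.1, after scaling, gives membership in EXPTIME. Lemmas 5.1 and 5.2 give hardness and part b). □

The hard instances have $\ell_k=u_k$, but this is inessential. Relaxing every squared bound by $\varepsilon/2$ makes the positive instances strictly feasible and leaves the others infeasible.

## 6. Conclusion

For a gain-bounded Youla parameter and a positive tolerance, two-sided singular value design can be decided in exponential time, while its solutions may need doubly exponential order. Apart from the cost of evaluating the constraints, the upper bounds involve the plant only through a Lipschitz constant, and they hold for arbitrary Lipschitz frequency domain specifications.

The algorithm is not meant for practical use, and the exponents in the upper and lower bounds are not matched. Our hard instances use columns $G_k$. We have not proved the lower bounds when every $G_k$ must be square, as in [P.1].

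## Appendix A: Proof of Proposition 2.1

a) For the part of $\varphi$ in $y\ge1$, convolve over one period with $\cot\pi z$. This kernel is bounded by $c(1+1/|z|)$ for $|x|\le1/2$.

Transfer the remaining part to the disc and call it $\tilde\varphi$. Its Cauchy transform is continuous. By Green's formula, duality and Carleson's embedding theorem, the boundary values of the transform are within $c[\varphi]$ of $\mathcal A$ [G.1, Ch. VIII, §1]. Subtracting an approximant gives a solution $b$ with $|b|\le c[\varphi]$ on $\mathbb T$. The Cauchy–Pompeiu formula for $b(\zeta)(1-|w|^2)/(1-\bar w\zeta)$ gives

$$|b(w)|\le\max_{\mathbb T}|b|+\frac1\pi\iint_{\mathbb D}|\tilde\varphi(\zeta)|\frac{1-|w|^2}{|\zeta-w|\,|1-\bar w\zeta|}.$$

Where $|\zeta-w|<(1-|w|)/2$, use $(1-|\zeta|)|\tilde\varphi|\le c[\varphi]$. Elsewhere the kernel is at most $c(1-|w|^2)/|1-\bar w\zeta|^2$, and the Carleson condition applies.

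b) On the disc of radius $r$ about $\zeta_j$, the $\bar\partial$-derivative is at most $c\Lambda/(|w-\zeta_j|\log(r/r_0))$. It vanishes outside these disjoint discs. The integral of $1/|w-\zeta_j|$ over a set of diameter $s$ is at most $cs$. So a) gives the result.

c) Take $\theta(x)=x+t(x)$, with $t$ smooth and $|t|,|t'|,|t''|\le cA^{-2}$. Extend it as $z+\chi(y)(t+iyt')$, where the cutoff $\chi$ is $1$ for $y\le1/2$ and $0$ for $y\ge1$. Then $|\bar\partial\theta|\le cA^{-2}y$ and $|F'\circ\theta|\le cA/y$. Hence $[\bar\partial(F\circ\theta)]\le c/A$, and a) applies. □

## Appendix B: Proof of Proposition 3.1

Give each node a label recording its data, whether it is a leaf, and its portions of the two threads. There are $\exp(\text{poly})$ labels. Dyadic arcs outside the tree are *blank*. The *pattern* of a node lists the labels of all arcs whose boxes touch its own.

All the conditions on a scaffold are restrictions on patterns. For threads, we require that a portion not beginning at a post continue a portion in a designated child. We also require that one *distinguished* node exist, which holds the end of the first thread and has the end of the second in its pattern. Descending from this node recovers both threads.

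The *column* of an arc is the infinite chain obtained by passing repeatedly to the child of smaller weight. We take the left child when the weights are equal or the children are blank. By (S1), a column contains at most $L^2$ nonblank arcs.

For adjacent arcs $I,I'$ of the same generation, at least $g_0$, the *gap* consists of their descendants lying strictly between the two columns. An arc in the gap touches only arcs in the gap or in those columns. The *signature* of the gap records the patterns of the nonblank arcs in the two columns, and one bit saying whether the gap must contain a distinguished node. There are $S=\exp(\text{poly})$ signatures.

Call a signature *fillable* if the gap has a labelling, with finitely many nonblank arcs and only permitted patterns, that agrees with it. If $I$ and $I'$ are both blank, this happens exactly when the bit is zero.

In general, the gap is the disjoint union of at most two new columns and at most three gaps of the next generation. A signature is therefore fillable exactly when the new columns can be given permitted patterns such that:

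- all the columns are mutually consistent;
- the smaller gaps have fillable signatures;
- a distinguished node, if one is required, occurs in a new column or is required of a smaller gap.

Start from the blank case and apply this rule in rounds. By induction on depth, every fillable signature is reached. The process stabilizes within $S$ rounds, and a signature reached in round $j$ has a filling of depth at most $j$.

Finally, enumerate the patterns on the generations up to $g_0$ and on the columns starting at generation $g_0$, and test the gaps between these columns. Since $2^{g_0}$ is poly, this takes time $\exp(\text{poly})$. The resulting scaffold has depth at most $g_0+S$. □

## Appendix C: Proof of Proposition 3.2

Let $k_0$ be one more than the number of bands times the number of bridges, and put $\alpha\triangleq(k_0A)^{-4}$. Let $r=\exp(-\exp(\text{poly}))$ be small enough for the applications of Fact 1 in Facts 2 and 3. Put

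$$r_0\triangleq re^{-1/\alpha^2},\qquad\nu\triangleq r_0^{12}.$$

For $k\le k_0$, a *disc of level $k$ for band $i$* is a function $W=(g,o)\in\mathcal A$, with values in $\mathbb C^n\times\mathbb C$, such that

$$|W'|\le\nu^{-c_1k}\ \text{ in }\mathbb D,\qquad\operatorname{dist}(g,K_i)+|o|\le\mu+k\sqrt\alpha\ \text{ on }\mathbb T.\tag{C.1}$$

The absolute constant $c_1$ is fixed in Fact 1. Note that $|W|\le2A$. A *foot* of $W$ is a point $b$ with $|b|=1-\nu$ such that $|W'|\le\nu^{-1/2}$ at the points of $\mathbb D$ within $2\nu$ of $b$.

For paths of balls, $\prec$ means pointwise inclusion after monotone reparametrizations, with pauses allowed. The disc $W$ *covers* a path $\mathsf P$ if $\mathsf P\prec W\circ b$ for some path $b$ in $|b|\le1-\nu$ that begins and ends at feet.

The *hair* $\langle\tau,P\rangle$ is the first half of (3.1), for any ball $P$ of radius at least one. If the last coordinate of $P$ is complex, we give the last coordinates of the other vertices the same phase. By convexity, if a path $\mathsf Q$ from $P_1$ to $P_2$ has all its balls $\prec P$, then

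$$\langle\tau,P_1\rangle\,\mathsf Q\,\langle\tau',P_2\rangle^{-1}\prec(\tau,P,\tau').\tag{C.2}$$

**Fact 1:** Let $H\in\mathcal A$ be a family of balls of radius at least one, with $|H|\le5A$, that varies by at most $\alpha$ over distances up to $3r$. Let the points $\zeta_j\in\mathbb T$ be in cyclic order and more than $2r$ apart, with hairs $\mathsf P_j=\langle\tau_j,H(\zeta_j)\rangle$. Suppose that each path

$$\mathsf P_j\ H|_{[\zeta_j,\zeta_{j+1}]}\ \mathsf P_{j+1}^{-1}\tag{C.3}$$

is covered by a disc $W_j$ of level $k<k_0$ for band $i_j$. Then there is a $W$ satisfying (C.1) at level $k+1$, with band $i_j$ on the arc $[\zeta_j,\zeta_{j+1}]$. It covers $\mathsf P_i\,(H\circ\sigma)\,\mathsf P_j^{-1}$ for every path $\sigma$ from $\zeta_i$ to $\zeta_j$ in the closed disc.

**Proof:** a) *Attaching the hairs.* Parametrize the hairs with Lipschitz constant at most $1/\alpha$, and put

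$$u(w)\triangleq H((1-r)w)+\sum_j[\mathsf P_j(\lambda_j(w))-\mathsf P_j(1)].$$

This function is $cA/r_0$-Lipschitz. Apply Proposition 2.1b), and then dilate the argument by the factor $1-\alpha r_0/A$. We obtain $H^*\in\mathcal A$ with $|H^*-u|\le c\alpha$ and $|H^{*\prime}|\le r_0^{-2}$. On the $j$th arc, $H^*$ is within $c\alpha$ of a monotone parametrization of (C.3).

b) *A Lipschitz covering path.* Cut this arc into at most $1/\nu$ pieces, each of length at least $\nu$, on which $H^*$ varies by at most $\alpha$. Let the two end pieces have angle $3\nu^{1/4}$. Split the covering path $b$ correspondingly, letting it rest at its feet on the end pieces.

Replace each remaining subpath by a polygon in $|b|\le1-\nu$ that has the same ends, has length at most $\nu^{-c}$, and lies within $\nu^2$ of the image of the subpath. This is done by rounding to a grid and deleting loops. Since $|W_j'|\le cA/\nu$ there, the inclusions persist up to an error $c\alpha$.

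Multiply the last coordinate of $W_j$ by $1+c\alpha$. We now have a $\nu^{-c}$-Lipschitz function $b(\theta)$ with $H^*(e^{i\theta})\prec W_j(b(\theta))$.

c) *Inserting the discs.* There is a unique linear map $S_\theta(p,s)=(p+vs,\kappa s)$ taking $W_j(b(\theta))$ to $H^*(e^{i\theta})$. It satisfies $|v|+|\kappa|\le1$, so $S_\theta P\prec P$ for every ball $P$. Choose a unimodular $\nu^{-c}$-Lipschitz function $\omega(\theta)$ equal to $b/|b|$ on the end pieces. Put

$$\phi_\theta(\zeta)\triangleq\frac{b+\omega\zeta}{1+\bar b\omega\zeta},\qquad D(\theta,\zeta)\triangleq S_\theta[W_j(\phi_\theta(\zeta))-W_j(b)].$$

Let $N\triangleq\nu^{-c_1k}$, so that $\log N\le\nu^{-1/8}$. Cauchy's estimate and the Schwarz lemma give

$$|D|\le cA|\zeta|,\qquad|\partial_\theta D|\le\nu^{-c}|\zeta|\min\{N,(1-|\zeta|)^{-1}\}.$$

On the end pieces, for $\operatorname{Re}\zeta\ge0$, we have $|\phi_\theta(\zeta)-b|\le2\nu|\zeta|$. Hence $|D|\le c\nu^{1/2}|\zeta|$ there.

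Take an integer $M$ of size $\nu^{-c}$. Let $\chi(\theta)$ be $0$ within $\nu^{1/4}$ of the ends of each arc and $1$ outside the end pieces. Let it change linearly, only on intervals of length $1/M$ on which $\operatorname{Re}e^{iM\theta}\ge0$. For $w=te^{i\theta}$ define

$$U(w)\triangleq H^*(w)+\chi(\theta)D(\theta,w^M).$$

At points of $\mathbb T$ where $\chi=1$, $U$ is the image under $S_\theta$ of a boundary value of $W_j$. Where $\chi<1$, $U$ is within $c\nu^{1/2}$ of $H^*\prec W_j(b)$, and $W_j(b)$ is within $c\nu^{1/2}$ of a boundary value. So $U$ satisfies the boundary inequality in (C.1) at level $k$, up to an error $cA\alpha$.

d) *Restoring analyticity.* We have $|\partial U/\partial\bar w|\le E(t)$, where

$$E(t)\triangleq t^{M-1}\big[\nu^{-c}\min\{N,(1-t^M)^{-1}\}+cM\nu^{1/2}\big].$$

For a sufficiently large absolute exponent in $M$,

$$\int_0^1E\le\nu^{-c}(1+\log N)/M+c\nu^{1/2}\le c\nu^{1/2}.$$

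For any $\delta<1/2$, the Cauchy transform of $\partial U/\partial\bar w$ is bounded on the plane by $c\delta\sup E+c\log(1/\delta)\int E$. With $\delta=\nu/\sup E$ this is at most $\alpha$. Subtracting the transform from $U$ gives a member of $\mathcal A$.

The function $U$ is $\nu^{-c}N$-Lipschitz. A dilation by $1-\nu^{c+1}/N$ therefore gives a $W\in\mathcal A$ with $|W-U|\le c\alpha$ and $|W'|\le\frac12\nu^{-c_1}N$. None of the preceding exponents depends on $c_1$, so this fixes $c_1$.

The Cauchy transform is holomorphic within $\nu^{1/4}/2$ of each $\zeta_j$. Thus $|W'|\le r_0^{-2}+c\nu^{-1/4}$ within $3\nu$ of $\zeta_j$, and $(1-\nu)\zeta_j$ is a foot.

Finally, go radially from $(1-\nu)\zeta_i$ to $(1-r)\zeta_i$, follow $(1-r)\sigma$, and go radially to $(1-\nu)\zeta_j$. On the radial parts $\chi=0$, and on the middle part $|D|\le cA(1-r)^M\le\alpha$. So along this path $W$ is within $c\alpha$ of $\mathsf P_i(H\circ\sigma)\mathsf P_j^{-1}$. All the radii are at least one, so multiplying the last coordinate of $W$ by $1+c\alpha$ makes the inclusion exact. The total boundary error is at most $cA\alpha\le\sqrt\alpha$. □

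**Fact 2:** If every listed bridge is covered at level $k$, then every bridge added in Step 2 is covered at level $k+1$.

**Proof:** Take equally spaced points $\zeta_j=e^{i\theta_j}$, with spacing between $\eta/4$ and $\eta/2$. Give $\zeta_2$ the trail $\tau'$ and all the others the trail $\tau$. Let $H(w)=(p+vw,O(w))$, where $O$ is the outer function with boundary modulus

$$\min\{\rho_\tau(p+ve^{i\theta})-2\eta,\ \ 80+\mu\operatorname{dist}(\theta,[\theta_1,\theta_3])/\eta\}.$$

Here $\rho_\tau\ge87$. So $80\le|O|\le\mu$ and $|O(0)|\ge m_\tau(p,v)-c\eta\ge s$. Also $O$ is Hölder with exponent $1/2$ and constant $c/\eta$.

On $[\zeta_1,\zeta_3]$ we have $H\prec(e(\tau),100)$. On every other arc, $H$ is contained in a ball attaining $\rho_\tau(p+v\zeta_j)$. By (C.2), Fact 1 applies. Choose $\sigma$ from $\zeta_1$ to $\zeta_2$ through $0$.

It remains to straighten the covered path. Let $\mathsf Q(t)$, $0\le t\le1$, be its part from $(e(\tau),1)$ to $H(0)$. Every $\mathsf Q(t)$ contains $(e(\tau),1)$. Let $P_a$, $0\le a\le1$, be the segment from $(e(\tau),1)$ to $(p,|O(0)|)$. Along it the radius grows strictly faster than the centre moves. So

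$$a(t)\triangleq\max\{a\mid P_a\prec\mathsf Q(t)\}$$

is continuous, with $a(0)=0$ and $a(1)=1$. The monotone function $\min_{t'\ge t}a(t')$ shows that the segment is $\prec\mathsf Q$. The same argument applies on the side of $\tau'$. Now use (C.2) to reduce the radius to $s$. □

**Fact 3:** Suppose that every listed bridge is covered at level $k$. Then every bridge added in Step 3 is covered at level $k+1$. If Step 5 accepts, there is a $W$ satisfying (C.1) at level $k+1$ on bands whose ends are within $2A^{-4}$ of the rounded ends.

**Proof:** By Proposition 3.1 we may take a scaffold of depth $\exp(\text{poly})$. Patch the $F_I$ together on the union of the $|I|/20$-neighbourhoods of the boxes. Use a partition of unity subordinate to the $B_I^*$, with gradients at most $c/|I|$.

The result $u$ has $|\bar\partial u|\le cL^{-3}/y$, and is holomorphic for $y>1$. By (S1), $\sum_{I'\subset I}|I'|\le L^2|I|$, the sum being over nodes. Hence $[\bar\partial u]\le c/L$. Proposition 2.1a) gives a holomorphic $\tilde F$ on this neighbourhood that is within $1$ of $F_I$ on each box. It satisfies $|\tilde F'|\le cA/y$ on the nonroot boxes.

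Let $\Phi$ be the conformal map of $\mathbb D$ onto the region above the floor. In the variable $w$, normalize it to fix $0$ with positive derivative. The floor has slope at most $1/2$, so shifting vertically by its height is a bi-Lipschitz map onto the same region, with absolute constants.

Mori's theorem [A.1] states that a $K$-quasiconformal self-map of $\mathbb D$ fixing $0$ is Hölder with exponent $1/K$ and constant $16$. It follows that $\Phi$ and $\Phi^{-1}$ are Hölder with absolute constants. Therefore $H\triangleq(\tilde F\circ\Phi,\mu_1/2)$ and the preimages $\zeta_j$ of the posts meet the continuity and spacing conditions of Fact 1, for an $r$ of the stated size.

Between consecutive posts, $\tilde F$ is within $c_0+c$ of the tip $e(\tau_j)$. We fix $\mu_1$ so that $\mu_1/2\ge100+c_0+c$, with $c$ large. Then $H\prec(e(\tau_j),\mu_1)$ on the $j$th arc. By (S3) and (C.2), Fact 1 applies.

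For Step 3, join the consecutive sites of each thread, and the two final sites, by paths of hyperbolic length at most $c/A$ on or above the floor. The hairs at the two initial posts supply initial parts of $\tau$ and $\tau'$. Along the joined path, $\tilde F$ follows the remaining parts to within $c_0+c$. Since the radius is $\mu_1/2$, the covered path contains $(\tau,(e(\tau),100),\tau')$.

For Step 5, write $\Phi$ in the variable $z$. Then $\Phi(z)-z\in\mathcal A$. On the boundary its imaginary part lies in $[0,2^{-g_0}]$ and its real part has mean zero. So the real part has $L^2$ norm at most $2^{-g_0}$. Since $\operatorname{Re}\Phi(x)$ is increasing, the supremum $s$ of $|\operatorname{Re}\Phi(x)-x|$ satisfies $\min(s,1)^3/3\le2^{-2g_0}$. Hence $s\le2A^{-4}$. □

We can now finish the proof. Constant discs cover the bridges of Step 0. Step 1 preserves covering, by (C.2) and by reversing or retracing the covering path. By Facts 2 and 3, each further new bridge raises the level by at most one.

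Acceptance therefore yields a $\nu^{-c_1k_0}$-Lipschitz $g\in\mathcal A$ that is within $\mu+1$ of $K_i$ on bands displaced by at most $3A^{-4}$. Restore the original bands by Proposition 2.1c). Then take a Fejér mean of the approximant, of degree $\nu^{-ck_0}=\exp\exp(\text{poly})$. These two operations cost less than $3$. □

## References

A.1. L. V. Ahlfors, *Lectures on Quasiconformal Mappings*, Van Nostrand, 1966.

A.2. A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

A.3. P. Apkarian and D. Noll, "Nonsmooth $H_\infty$ synthesis," IEEE Trans. Automat. Control, Vol. 51, 2006.

A.4. J. Avenhaus and K. Madlener, "The Nielsen reduction and P-complete problems in free groups," Theoret. Comput. Sci., Vol. 32, 1984.

B.1. B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," J. ACM, Vol. 41, 1994.

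B.2. S. Boyd and C. Barratt, *Linear Controller Design: Limits of Performance*, Prentice Hall, 1991.

B.3. S. Bu and W. Schachermayer, "Approximation of Jensen measures by image measures under holomorphic functions and applications," Trans. Amer. Math. Soc., Vol. 331, 1992.

F.1. F. Forstnerič and J. Globevnik, "Proper holomorphic discs in $\mathbb C^2$," Math. Res. Lett., Vol. 8, 2001.

G.1. J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

H.1. J. W. Helton and D. E. Marshall, "Frequency domain design and analytic selections," Indiana Univ. Math. J., Vol. 39, 1990.

H.2. J. W. Helton and O. Merino, *Classical Control Using $H^\infty$ Methods*, SIAM, 1998.

J.1. B. Jöricke, "Envelopes of holomorphy and holomorphic discs," Invent. Math., Vol. 178, 2009.

K.1. N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," Probab. Theory Related Fields, Vol. 117, 2000.

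L.1. J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

P.1. E. Polak and Y. Wardi, "A nondifferentiable optimization algorithm for the design of control systems subject to singular value inequalities over a frequency range," Memorandum UCB/ERL M80/41, University of California, Berkeley, 1980.

P.2. E. Polak and S. E. Salcudean, "On the design of linear multivariable feedback systems via constrained nondifferentiable optimization in $H^\infty$ spaces," IEEE Trans. Automat. Control, Vol. 34, 1989.

P.3. E. A. Poletsky, "Holomorphic currents," Indiana Univ. Math. J., Vol. 42, 1993.

S.1. J. R. Stallings, "Topology of finite graphs," Invent. Math., Vol. 71, 1983.
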